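\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cw}{\operatorname{cw}}

\title{Cutwidth and the Optimal Rates of Size Transfer\\ for Graph Optimization Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ground-state energies of a graph determine only the convex hull of its
$q$-state quotient set. The distance from that set to its hull is the error
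incurred when nonlinear optimization values are transferred between graphs
through energy features. Le and Weber bounded it by $4\varepsilon+O(q^2K/n)$ for
bounded-degree $n$-vertex graphs that fall into components of order at most $K$
after $\varepsilon n$ edge deletions. We show that the component order can be
replaced by the cutwidth of the remaining graph. At fixed $q$, the error then
drops from $n^{-1/2}$ to $n^{-1}$ on bounded pathwidth, from $n^{-1/2}$ to
$n^{-1}\log n$ on bounded treewidth, and from $n^{-1/3}$ to $n^{-1/2}$ on planar
and minor-free graphs. These rates are optimal, and they determine the transfer
rate of every infinite proper minor-closed class. We also obtain matching bounds
uniformly in $q$; on planar graphs the rate is $\Theta(\min\{1,q/\sqrt n\})$.
Finally, we answer a question of Le and Weber by proving that the optimal
coefficient of $\varepsilon$ in their inequality is $4(1-1/q)$.
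\end{abstract}

\section{Introduction}
\label{sec:introduction}

A predictor for a graph optimization problem is usually fitted on instances much
smaller than those on which it is used. Such a predictor can succeed only if
graphs with similar features have similar optimal values. For objectives built
from vertex and edge statistics of a $q$-state assignment, the optimal value is a
function of the \emph{quotient set} $\cS_q(G)$ of attainable statistics
\citep{bollobas2011,borgs2017}. Ground-state energies are a simpler family of
features, but they see only $\conv\cS_q(G)$. The Hausdorff distance
$\kappa_q(G)$ between the two sets measures what they miss.

\citet[Theorems~5 and~11]{leweber2026} based a size-transfer theorem on the
following estimate. Let $G$ have $n$ vertices and maximum degree at most $D$, and
suppose it has an \emph{$(\varepsilon,K)$-decomposition}: a set of at most
$\varepsilon n$ edges whose removal leaves no component with more than $K$
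vertices. Then
\begin{equation}
 \kappa_q(G)\leq4\varepsilon+\frac{2(1+D)r_qK}{n},
 \qquad r_q:=\frac{q(q+3)}2-2.
 \label{eq:lw}
\end{equation}
They showed that the factors $q^2$ and $K/n$ are each needed, and left the best
coefficient of $\varepsilon$ open.

The Shapley--Folkman argument behind \eqref{eq:lw} gives up on $r_q$ whole
components, so it pays for their volume. We show that it is enough to pay for
$O(r_q)$ cuts of a linear layout. This improves the exponent of $n$ on the
standard hyperfinite classes, and we prove that the new rates cannot be improved
again. Table~\ref{tab:rates} gives the comparison.

\begin{table}[ht]
\caption{Worst-case transfer error on graphs of order at least $n$, at a fixed
degree bound $D\geq3$. All entries are capped at $1$. The middle column combines
\eqref{eq:lw} with the usual decompositions and optimizes $K$. The lower bound in
the third row is for $t$ at least an absolute constant.}
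\label{tab:rates}
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Graph class & Bound from \eqref{eq:lw} & Theorem~\ref{thm:rates}\\
\midrule
Components of order $\leq K$ & $O(q^2K/n)$ & $\Theta(q^2K/n)$\\
Cutwidth $\leq w$ & $O((q^2w/n)^{1/2})$ & $\Theta(q^2w/n)$\\
Treewidth $\leq t$ & $O((q^2t/n)^{1/2})$
 & $\Theta\bigl(\frac{q^2t}{n}\log(2+\frac{n}{q^2t})\bigr)$\\
Planar, or excluding a nonplanar minor & $O((q^2/n)^{1/3})$
 & $\Theta((q^2/n)^{1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Cutwidth in place of component order.}
If $\varepsilon n$ deletions leave cutwidth $w$, then
$\kappa_q(G)\leq4\varepsilon+2r_q(4w+1)/n$, with no degree assumption
(Theorem~\ref{thm:cutwidth}). Conversely, a small gap for large $q$ forces small
cutwidth (Proposition~\ref{prop:converse}).

\item \textbf{The optimal deletion coefficient.}
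The coefficient $4$ in \eqref{eq:lw} can be lowered to $4(1-1/q)$ while keeping a
remainder of the same order. No smaller value is possible, even at maximum degree
three (Theorem~\ref{thm:coefficient}).

\item \textbf{Optimal transfer rates.}
The rates in Table~\ref{tab:rates} are sharp in all displayed parameters
simultaneously (Theorem~\ref{thm:rates}). They are exactly the worst-case errors
of task-value transfer (Theorem~\ref{thm:transfer}). At fixed $q$, only three
rates occur on infinite proper minor-closed classes
(Corollary~\ref{cor:trichotomy}).
\end{enumerate}

\subsection{Related work}

\textbf{Quotients and graph limits.}
The closest work is \citet{leweber2026}, from which we take the transfer problem,
the gap $\kappa_q$, and the lower bound for matchings. Comparing a graph with
disjoint copies of itself goes back to \citet{borgs2017}. For measure-preserving
actions, convexity of attainable statistics is known to be tied to the failure of
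strong ergodicity \citep{abert2013,bowen2017}. Corollary~\ref{cor:criterion} is a
finite analogue of that qualitative fact. Recently, \citet{jiang2026} proved
convergence of optimal values of aggregated local costs under local--global
convergence. Our subject is the finite-$n$ error when only energies are known.

\textbf{Convexification and halving.}
The Shapley--Folkman lemma and its refinements treat separable problems
\citep{starr1969,aubin1976,kerdreux2017}. To handle interactions we combine the
theorem of \citet{hobby1965} with the repeated halving that
\citet{lovasz1986} used to bound linear discrepancy. Splitting a linear layout
like a necklace is an established way to bisect a graph with respect to several
vertex weights \citep{bhatt1984,goldberg1985}. Here the objects being split are
pairs of assignments.

\textbf{Isoperimetry and color refinement.}
Our lower bounds start from known isoperimetric facts about expanders, grids and
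binary trees. The binary-digit argument for trees follows
\citet{bharadwaj2009} and \citet{chandran2012}. The additional step is a subcubic
encoding in which $q$ states force a partition into $\Omega(q^2)$ parts. Its
analysis uses color refinement, the procedure that governs the expressive power
of message passing \citep{morris2019,xu2019}.

\section{Quotient sets and the convexification gap}
\label{sec:quotients}

Graphs are finite, simple and nonempty. We write $|G|$ for the order of $G$,
usually $n$, and call $G$ \emph{$D$-bounded} if its degrees are at most $D$.
Throughout, $D\geq1$ and $q\geq2$. The set $\partial S$ consists of the edges
with exactly one end in $S$. The \emph{cutwidth} $\cw(G)$ is the least $w$ for
which some vertex order has $|\partial S|\leq w$ for every initial segment $S$.
Matrix norms are entrywise.

\begin{definition}[Quotients and the gap]
With $e_i$ the standard basis of $\mathbb R^q$, put $\mathsf v(i):=(e_i,0)$ and
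$\mathsf e(i,j):=(0,e_ie_j^\top+e_je_i^\top)$. For $c:V(G)\to[q]$, let
\[
 Z_G(c):=\sum_{v\in V(G)}\mathsf v(c(v))+\sum_{uv\in E(G)}\mathsf e(c(u),c(v)),
 \qquad G/c=(p(c),W(c)):=\frac{Z_G(c)}{n}.
\]
The quotient set is $\cS_q(G):=\{G/c\}_c$, and the convexification gap is
\[
 \kappa_q(G):=\max_{z\in\conv\cS_q(G)}\ \min_c\|G/c-z\|_1 .
\]
\end{definition}

The vectors $\mathsf v(i)$ have norm $1$ and the vectors $\mathsf e(i,j)$ have
norm $2$. Hence $\kappa_q(G)\leq2(1+D)$ for $D$-bounded $G$. Differences of two
vectors of the same kind lie in
\[
 U_q:=\Bigl\{(p,W):W=W^\top,\ \textstyle\sum_ip_i=\sum_{i,j}W_{ij}=0\Bigr\},
 \qquad \dim U_q=r_q\leq q^2.
\]

We use four elementary facts. First, if $MG$ denotes $M$ disjoint copies of $G$,
then $\cS_q(MG)$ is the set of averages of $M$ points of $\cS_q(G)$. All these
sets have the same hull, and $\bigcup_\ell\cS_q(2^\ell G)$ is dense in it.

Second, deleting an edge set $E_0$ moves every quotient, and every mixture of
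quotients, by at most $2|E_0|/n$. Therefore
\begin{equation}
 \kappa_q(G)\leq\kappa_q(G-E_0)+4|E_0|/n.
 \label{eq:edit}
\end{equation}

Third, merging states is a nonexpansive linear map from $\cS_q(G)$ onto
$\cS_{q'}(G)$ for $q'\leq q$. So $\kappa_q(G)$ is nondecreasing in $q$.

Fourth, for a probability vector $\pi$ on $[q]$, mixing the constant assignments
gives the hull point $z_\pi:=(\pi,\frac{2|E(G)|}{n}\operatorname{diag}\pi)$. If
$b(c)$ is the number of bichromatic edges of $c$, then
\begin{equation}
 \|G/c-z_\pi\|_1\geq\|p(c)-\pi\|_1+4b(c)/n,
 \label{eq:constant}
\end{equation}
because $W(c)$ has mass $2b(c)/n$ off the diagonal and lacks the same mass on it.

\section{Convexification beyond small components}
\label{sec:main}

We first state the upper bound and its converse. We then determine the cost of a
deleted edge and the worst-case gap on specific classes. Proofs for this section
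are in Appendix~\ref{app:proofs}.

\subsection{Cutwidth controls the gap}

\begin{theorem}[Cutwidth convexification]
\label{thm:cutwidth}
Let $G$ be any $n$-vertex graph whose cutwidth can be reduced to at most $w$ by
deleting at most $\varepsilon n$ edges. Then
\begin{equation}
 \kappa_q(G)\leq4\varepsilon+\frac{2r_q(4w+1)}{n}.
 \label{eq:main}
\end{equation}
\end{theorem}

A $D$-bounded graph with components of order at most $K$ has cutwidth at most
$DK/2$. So \eqref{eq:main} contains \eqref{eq:lw}, up to a factor of two in the
second term. The cutwidth is often far smaller: at bounded degree it is
$O(\sqrt K)$ for planar components and $O(\log K)$ for trees, and it is $1$ for
paths. The next statement shows that cutwidth is the appropriate parameter.

\begin{proposition}[Converse bounds]
\label{prop:converse}
Every $D$-bounded graph $G$ on $n\geq2$ vertices satisfies
\[
 \kappa_q(G)\geq\frac{2\cw(G)}{n}-\frac Dq,
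 \qquad
 \max_H|H|\,\kappa_q(H)\geq\frac{2\cw(G)}{D\lceil\log_2n\rceil},
\]
where $H$ ranges over the induced subgraphs of $G$.
\end{proposition}

Theorem~\ref{thm:cutwidth} bounds the same maximum above by
$2r_q(4\cw(G)+1)$. At fixed $q$ and $D$, it is thus determined on every graph up
to a logarithmic factor.

\begin{corollary}[When energies lose nothing]
\label{cor:criterion}
Let $(G_i)$ be $D$-bounded with $|G_i|\to\infty$. Then $\kappa_q(G_i)\to0$ for
every $q$ if and only if $\cw(G_i)/|G_i|\to0$.
\end{corollary}

The ``if'' direction can also be derived from \eqref{eq:lw} by letting $K$ grow
with $n$. The converse shows that the hypothesis cannot be weakened.

\subsection{The cost of a deleted edge}

Inequality \eqref{eq:edit} treats each deleted edge as entirely lost. However, if
its ends are sampled independently with the correct marginals, at least a $1/q$
fraction of their joint law survives. The difficulty is to retain this saving in
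a single assignment, since the statistics are now quadratic in the choices made
on the components.

\begin{theorem}[Optimal deletion coefficient]
\label{thm:coefficient}
\leavevmode
\begin{enumerate}
\item[(a)] Every $D$-bounded $n$-vertex graph with an
$(\varepsilon,K)$-decomposition satisfies
\[
 \kappa_q(G)\leq4\Bigl(1-\frac1q\Bigr)\varepsilon+\frac{144(1+D)r_qK}{n}.
\]
\item[(b)] For every $\delta>0$ there are $\varepsilon\in(0,\delta)$ and $K$ such
that arbitrarily large $3$-bounded graphs $G$ have an
$(\varepsilon,K)$-decomposition and satisfy
$\kappa_q(G)\geq4(1-1/q-\delta)\varepsilon$ for all $q\geq2$.
\end{enumerate}
\end{theorem}

In (b), $\varepsilon$ and $K$ stay fixed as $n\to\infty$. For $D\geq3$, no
remainder that vanishes with $n$ can therefore compensate for a smaller
coefficient. It also follows that $4$ is the best coefficient independent of $q$
in both \eqref{eq:lw} and \eqref{eq:main}. We have not optimized the constant
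$144$.

\subsection{Optimal rates on graph classes}

Fix $D\geq3$. For a class $\cC$, define
\[
 \kappa_q^*(\cC,n):=\sup\{\kappa_q(G):G\in\cC\text{ is $D$-bounded and }|G|\geq n\}.
\]

\begin{theorem}[Jointly sharp rates]
\label{thm:rates}
The following hold for all $q\geq2$ and $n\geq1$. The implied constants depend
only on $D$, and in \textup{(c)} also on $\cC$.
\begin{enumerate}
\item[(a)] If $\cC$ is the class of graphs with cutwidth at most $K$, where
$K\geq1$, or with components of order at most $K$, where $K\geq2$, then
\[
 \kappa_q^*(\cC,n)=\Theta\bigl(\min\{1,q^2K/n\}\bigr).
\]
\item[(b)] There is an absolute constant $t_0$ such that, for the class $\cC$ of
graphs with treewidth at most $t$, where $t\geq t_0$,
\[
 \kappa_q^*(\cC,n)=\Theta\Bigl(\min\Bigl\{1,\frac{q^2t}{n}
 \log\Bigl(2+\frac{n}{q^2t}\Bigr)\Bigr\}\Bigr).
\]
The upper bound holds for every $t\geq1$.
\item[(c)] If $\cC$ is a proper minor-closed class containing all planar graphs,
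then
\[
 \kappa_q^*(\cC,n)=\Theta\bigl(\min\{1,q/\sqrt n\}\bigr).
\]
\end{enumerate}
\end{theorem}

The upper bounds in (b) and (c) use both terms of \eqref{eq:main}. We delete
edges down to pieces of order $n/q^2$ and then pay for the cutwidth of those
pieces. For the lower bounds, a mixture of constant assignments forces only $q$
parts. To force $\Omega(q^2)$ parts, we name each part by a four-letter word over
an alphabet of size $\Theta(\sqrt q)$. A vertex stores at most two letters and a
designated edge sees all four. The letters can cross one another at vertices, so
the construction works in the plane.

\begin{corollary}[Trichotomy for minor-closed classes]
\label{cor:trichotomy}
Fix $D\geq3$, $q\geq2$ and an infinite proper minor-closed class $\cC$. As
$n\to\infty$,
\[
 \kappa_q^*(\cC,n)=
 \begin{cases}
 \Theta(n^{-1})&\text{if $\cC$ omits a forest},\\
 \Theta(n^{-1}\log n)&\text{if $\cC$ contains all forests but omits a planar graph},\\
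 \Theta(n^{-1/2})&\text{if $\cC$ contains all planar graphs}.
 \end{cases}
\]
\end{corollary}

\section{Task-value transfer at the optimal rate}
\label{sec:transfer}

We now turn these estimates into statements about optimization values. For a
function $F$ of the quotient, let $T_F(G)$ be its minimum over $\cS_q(G)$; maxima
are covered by negating $F$. Let $\eta_q(G,G')$ be the $\ell^1$-Hausdorff
distance between $\conv\cS_q(G)$ and $\conv\cS_q(G')$. By support-function
duality, it is the largest difference between the two graphs in a ground-state
energy of dual norm at most one.

\begin{theorem}[Optimal task-value transfer]
\label{thm:transfer}
If $F$ is $L$-Lipschitz for $\|\cdot\|_1$, then all graphs $G,G'$ satisfy
\begin{equation}
 |T_F(G)-T_F(G')|\leq L\bigl(\eta_q(G,G')+\max\{\kappa_q(G),\kappa_q(G')\}\bigr).
 \label{eq:transfer}
\end{equation}
For $D$-bounded $G,G'\in\cC$ of order at least $n$, the right side is at most
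$L(\eta_q(G,G')+\kappa_q^*(\cC,n))$. If $\cC$ is closed under disjoint unions,
then
\[
 \sup|T_F(G)-T_F(G')|=\kappa_q^*(\cC,n),
\]
where the supremum is over $1$-Lipschitz $F$ and such pairs with
$\eta_q(G,G')=0$.
\end{theorem}

\begin{proof}
A point of $\cS_q(G)$ lies within $\eta_q(G,G')$ of $\conv\cS_q(G')$, and so
within $\eta_q(G,G')+\kappa_q(G')$ of $\cS_q(G')$. Exchanging the graphs gives
\eqref{eq:transfer}. For the last claim, choose $z\in\conv\cS_q(G)$ at distance
$\kappa_q(G)$ from $\cS_q(G)$, and take $F=\|\cdot-z\|_1$ and $G'=2^\ell G$. Then
$\eta_q(G,G')=0$ and $T_F(G)=\kappa_q(G)$, while $T_F(G')\to0$ as
$\ell\to\infty$.
\end{proof}

For example, $D$-bounded planar graphs of order at least $n$ satisfy
\[
 |T_F(G)-T_F(G')|\leq L\bigl(\eta_q(G,G')+O_D(q/\sqrt n)\bigr).
\]
To bring the representation error below a small $\xi$, order
$\Theta_D(q^2/\xi^2)$ is necessary and sufficient, whereas \eqref{eq:lw} asks for
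order $q^2/\xi^3$. The lower bound applies to every predictor that is a function
of the energies, because it must return the same value on $G$ and $2^\ell G$.

The proof of \eqref{eq:transfer} works in any norm. The Euclidean gap lies
between $\kappa_q/\sqrt{q+q^2}$ and $\kappa_q$, so
Corollary~\ref{cor:trichotomy} also holds for the Euclidean quotient metric.

\section{Discussion}

What energy features lose is governed by the cuts of a graph, and on minor-closed
classes the loss is now known up to constants at fixed $q$ and $D$. Three
questions remain. We have not determined the joint dependence on $q$ and $n$ for
very small treewidth, in particular for forests. We have not found the optimal
Euclidean rates uniformly in $q$. Finally, Theorem~\ref{thm:cutwidth} rests on a
topological existence theorem, and we do not know whether its bound can be
attained in time polynomial in both $n$ and $q$.

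\appendix

\section{Deferred proofs}
\label{app:proofs}

The proofs follow the order of the statements in Section~\ref{sec:main}.

\subsection{Proof of Theorem~\ref{thm:cutwidth}}

We use the theorem of \citet{hobby1965}: for every integrable function $g$ from a
bounded interval to $\mathbb R^r$, some $\{\pm1\}$-valued step function $\sigma$
with at most $r$ jumps satisfies $\int\sigma g=0$.

\begin{lemma}[Rounding a midpoint]
\label{lem:midpoint}
If $\cw(H)\leq w$ and $c^+,c^-:V(H)\to[q]$, then some assignment $c$ satisfies
\[
 \bigl\|Z_H(c)-\tfrac12\bigl(Z_H(c^+)+Z_H(c^-)\bigr)\bigr\|_1\leq r_q(4w+1).
\]
\end{lemma}

\begin{proof}
Identify the vertices with $1,\ldots,|H|$ in an order of width at most $w$. On
$[\frac12,|H|+\frac12)$ define
\[
 f^\pm:=\sum_v\mathsf v(c^\pm(v))\,\mathbf 1_{[v-1/2,\,v+1/2)}
 +\sum_{uv\in E(H),\,u<v}\frac{\mathsf e(c^\pm(u),c^\pm(v))}{v-u}\,\mathbf 1_{[u,v)}.
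\]
Then $\int f^\pm=Z_H(c^\pm)$, and $f^+-f^-$ takes values in $U_q$. Choose a
right-continuous sign function $\sigma$ with at most $r_q$ jumps and
$\int\sigma(f^+-f^-)=0$. It follows that
\[
 \int f^{\sigma(t)}(t)\,dt=\tfrac12\bigl(Z_H(c^+)+Z_H(c^-)\bigr).
\]
Put $c(v):=c^{\sigma(v)}(v)$ and compare $Z_H(c)$ with this integral term by
term.

An edge $uv$ contributes equally to both unless $\sigma$ jumps in $(u,v]$. In
that case the difference has norm at most $4$. Each jump lies in at most $w$ of
these intervals, so the edges account for at most $4wr_q$.

For a vertex $v$, the difference is at most twice the length of
$\{t\in[v-\frac12,v+\frac12):\sigma(t)\neq\sigma(v)\}$. The left half contributes
only if there is a jump in $(v-\frac12,v]$, and the right half only if there is
one in $(v,v+\frac12)$. So the vertices account for at most $r_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutwidth}]
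Let $H$ be the graph after the deletions. Listing the copies consecutively shows
that $\cw(MH)\leq w$ for every $M$. A point of $\cS_q(2MH)$ is the midpoint of
two points of $\cS_q(MH)$. By Lemma~\ref{lem:midpoint} applied to $MH$, it lies
within $r_q(4w+1)/(Mn)$ of $\cS_q(MH)$. Use this for
$M=2^{\ell-1},\ldots,2,1$. Every point of $\cS_q(2^\ell H)$ is then within
\[
 \frac{r_q(4w+1)}{n}\sum_{j=0}^{\ell-1}2^{-j}\leq\frac{2r_q(4w+1)}{n}
\]
of $\cS_q(H)$. These points are dense in the hull, so the same quantity bounds
$\kappa_q(H)$. Now apply \eqref{eq:edit}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:converse} and Corollary~\ref{cor:criterion}}

\begin{proof}
Let $\pi$ be uniform on $[q]$, and choose $c$ with
$\|G/c-z_\pi\|_1\leq\kappa_q(G)$. Let $m_i$ count the edges inside state $i$.
Keeping the off-diagonal entries and the entry $(i,i)$ gives
\[
 2b(c)+2m_i-2|E(G)|/q\leq n\kappa_q(G)\qquad\text{for every }i.
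\]
List the state classes consecutively. An initial segment splits at most one
class, so $\cw(G)\leq b(c)+\max_im_i\leq n\kappa_q(G)/2+Dn/(2q)$. This is the
first inequality.

Let $s$ be the maximum in the second inequality. By $\kappa_2\leq\kappa_q$ and
\eqref{eq:constant}, every induced subgraph $H$ has a vertex set $S$ with
$2\bigl||S|-|H|/2\bigr|+4|\partial_HS|\leq s$. Moving at most
$\bigl||S|-|H|/2\bigr|$ vertices produces parts of orders
$\lfloor|H|/2\rfloor$ and $\lceil|H|/2\rceil$ joined by at most $Ds/2$ edges.
Bisect $G$ recursively and order the vertices so that every part is an interval.
The boundary of an initial segment uses edges from at most one bisection on each
of the $\lceil\log_2n\rceil$ levels. Hence
$\cw(G)\leq\frac12Ds\lceil\log_2n\rceil$.

For the corollary, one direction is Theorem~\ref{thm:cutwidth} with
$\varepsilon=0$. In the other, the first inequality gives
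$\limsup_i\cw(G_i)/|G_i|\leq D/(2q)$ for every $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coefficient}}

\subsubsection{The upper bound}

\begin{proof}[Proof of part \textup{(a)}]
We merge strongly connected pairs of parts, make the resulting parts independent,
and round them in random order. The edges saved by the merging pay for the
fluctuations in the rounding. Put $\Lambda:=r_qDK$.

\emph{Merging.}
Partition $V(G)$ into the components of the decomposition. Let $a_{jk}$ count the
edges of $G$ between distinct parts $j$ and $k$. Repeatedly match the two
unmatched parts with the largest positive $a_{jk}$. Let $y_j$ be the weight of
the matched pair containing $j$, or $0$ if there is none, and put
$\mu:=\frac12\sum_jy_j$. The greedy rule gives $a_{jk}\leq y_j+y_k$, so
\[
 \sum_{j<k}a_{jk}^2\leq\sum_jy_j\sum_{k\neq j}a_{jk}\leq2\mu DK.
\]
Merge each matched pair. The new parts $Q_1,\ldots,Q_m$ have order at most $2K$,
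and at most $\varepsilon n-\mu$ edges run between them. Let $g_{jk}$ count the
edges between $Q_j$ and $Q_k$, with $g_{jj}:=0$. Each $g_{jk}$ is a sum of at
most four old weights. Therefore
\begin{equation}
 \sum_kg_{jk}\leq2DK,\qquad\sum_{j,k}g_{jk}^2\leq16\mu DK.
 \label{eq:weights}
\end{equation}

\emph{Decoupling.}
Write a given hull point as $z=\mathbb E[G/c]$ for a random assignment $c$, and
let $x_j^0$ be the law of $c|_{Q_j}$. For laws $x_j$ on $[q]^{Q_j}$, let
$\Phi(x)$ be the expectation of $Z_G$ under their product. Then
\[
 \Phi(x)=\sum_j\Phi_j(x_j)+\sum_{j<k}\Phi_{jk}(x_j,x_k),
\]
where $\Phi_j$ is linear, and $\Phi_{jk}$ is bilinear with values of norm
$2g_{jk}$. Only edges between parts contribute to $\Phi(x^0)-nz$. For such an
edge, let $P$ be the joint law of its end states under $c$, with marginals
$\alpha,\beta$. Since $P_{il}\leq\alpha_i$ and $\beta_l\leq1$,
\[
 \sum_{i,l}\min\{P_{il},\alpha_i\beta_l\}\geq\sum_{i,l}P_{il}\beta_l
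 =\sum_l\beta_l^2\geq\frac1q.
\]
Hence $\|P-\alpha\beta^\top\|_1\leq2(1-1/q)$. Counting both orientations,
\begin{equation}
 \|\Phi(x^0)-nz\|_1\leq4(1-1/q)(\varepsilon n-\mu).
 \label{eq:decouple}
\end{equation}

\emph{Rounding.}
Start with $x=x^0$ and $\widetilde\Phi=\Phi$, and visit the parts in uniformly
random order. To \emph{freeze} a pair $\{j,k\}$ means to replace the term
$\Phi_{jk}$ of $\widetilde\Phi$ by the constant equal to its current value. Let
$A$ be the set of visited parts whose laws are not point masses. We maintain
three properties: $\widetilde\Phi(x)=\Phi(x^0)$, $|A|\leq r_q$, and all pairs
inside $A$ are frozen.

On visiting $k$, freeze $\{j,k\}$ for every $j\in A$. With the other laws held
fixed, $\widetilde\Phi$ is now jointly affine in the laws indexed by
$A\cup\{k\}$, and its differences lie in $U_q$. Suppose $r_q+1$ of these laws are
not point masses. For each of them, take the difference of two point masses in
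its support. The images of these $r_q+1$ directions in $U_q$ are linearly
dependent. Move along the dependence until some support shrinks; this leaves
$\widetilde\Phi(x)$ unchanged. Finitely many such moves restore $|A|\leq r_q$.

At the end, let $\Sigma$ be the sum of $g_{jk}$ over the frozen pairs. Then
$\|\Phi(x)-\widetilde\Phi(x)\|_1\leq4\Sigma$. Replace the laws still indexed by
$A$ with arbitrary point masses. This affects at most $2Kr_q$ vertices, each at a
cost of at most $2+4D$. The resulting assignment $\hat c$ satisfies
\begin{equation}
 \|Z_G(\hat c)-\Phi(x^0)\|_1\leq4\Sigma+(4+8D)r_qK.
 \label{eq:round}
\end{equation}

\emph{The frozen weight.}
Consider the step at which $N$ parts are unvisited. They form a uniformly random
$N$-subset $R$ of $[m]$, and given the past, the next part is uniform in $R$. Put
$\xi_j:=\sum_{k\in R}g_{jk}$. The indicators of membership in $R$ have
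nonpositive covariances, so
\[
 \mathbb E\xi_j\leq\frac{2DKN}{m},\qquad
 \operatorname{Var}\xi_j\leq\frac Nm\sum_kg_{jk}^2.
\]
The set $A$ may depend on $R$, but it has at most $r_q$ elements. By
Cauchy--Schwarz and \eqref{eq:weights}, the expected weight frozen at this step
is
\[
 \frac1N\,\mathbb E\sum_{j\in A}\xi_j
 \leq\frac{2\Lambda}{m}
 +\frac{\sqrt{r_q}}{N}\Bigl(\sum_{j=1}^m\operatorname{Var}\xi_j\Bigr)^{1/2}
 \leq\frac{2\Lambda}{m}+4\sqrt{\frac{\Lambda\mu}{mN}}.
\]
Summing over $N\leq m$ gives $\mathbb E\Sigma\leq2\Lambda+8\sqrt{\Lambda\mu}$.
Some order therefore has
$4\Sigma\leq8\Lambda+32\sqrt{\Lambda\mu}\leq136\Lambda+2\mu$. Add
\eqref{eq:decouple} and \eqref{eq:round}. The terms in $\mu$ have nonpositive sum
because $4(1-1/q)\geq2$, and we obtain
\[
 \|Z_G(\hat c)-nz\|_1\leq4(1-1/q)\varepsilon n+(4+144D)r_qK.\qedhere
\]
\end{proof}

\subsubsection{The lower bound}

A graph $X$ has \emph{expansion} $\gamma$ if
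$|\partial S|\geq\gamma\min\{|S|,|X|-|S|\}$ for all $S$. Cubic graphs with
expansion bounded away from zero exist for all large even orders
\citep{bollobas1988}. Subdividing each edge at most once loses only a constant
factor. Using paths for small orders, we may thus fix $\gamma\in(0,1]$ with two
properties:
\begin{itemize}
\item for every $h\geq1$, some $3$-bounded graph $\Gamma_h$ on $h$ vertices has
expansion $\gamma$;
\item arbitrarily large cubic graphs have expansion $\gamma$ after every edge is
subdivided once.
\end{itemize}
In addition, for every $\lambda>0$ there is a $d$ for which arbitrarily large
$d$-regular graphs have second eigenvalue at most $\lambda d$
\citep{lubotzky1988}. On $m$ vertices, such a graph satisfies
\begin{equation}
 |\partial S|\geq(1-\lambda)\,d\,|S|\,(1-|S|/m).
 \label{eq:spectral}
\end{equation}

\begin{proof}[Proof of part \textup{(b)}]
Assume $\delta<1$. Take $\lambda=\delta/2$ and the corresponding $d$, and fix
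$\ell$ with $2^\ell\geq2/\gamma$. A \emph{piece} consists of a large subdivided
cubic graph of expansion $\gamma$, called its \emph{core}, and $d$ complete
binary trees of depth $\ell$. The leaves of the trees are identified with
distinct subdivision vertices of the core. The order $K$ of a piece can be
arbitrarily large.

Take an $m$-vertex graph satisfying \eqref{eq:spectral}. Replace each vertex by a
piece and each edge by a \emph{link} between two tree roots, using every root
once. The result $G$ is $3$-bounded, has $n=mK$ vertices, and has
$\varepsilon n$ links, where $\varepsilon=d/(2K)$. The links form an
$(\varepsilon,K)$-decomposition.

Let $\pi$ be uniform on $[q]$ and let $c$ be any assignment. We bound
$\|G/c-z_\pi\|_1$ from below. By \eqref{eq:constant}, we may assume that
$b(c)\leq\varepsilon n$ and $\|p(c)-\pi\|_1\leq4\varepsilon$. Let $c^*$ give each
whole piece the most frequent state on its core. Let $b_{\rm core}$ and
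$b_{\rm tree}$ count the bichromatic edges of $c$ in cores and in trees.

Every other state occupies at most half of a core. By expansion, $c\neq c^*$ on
at most $2b_{\rm core}/\gamma$ core vertices. If $c\neq c^*$ at a root, then
either its tree contains a bichromatic edge, or $c\neq c^*$ at all $2^\ell$ of
its leaves. There are thus at most $b_{\rm tree}+b_{\rm core}$ such roots. Each
root meets one link, so
\[
 b(c^*)\leq b(c).
\]
Moreover, $c$ and $c^*$ differ on at most
$2b(c)/\gamma+2^\ell dm\leq(2/\gamma+2^{\ell+1})\varepsilon n$ vertices. Hence
$x:=p(c^*)$ satisfies $\|x-\pi\|_2\leq\|x-\pi\|_1\leq C\varepsilon$ for an
absolute constant $C$. Applying \eqref{eq:spectral} to each state of $c^*$ gives
\[
 \frac{b(c^*)}{n}\geq(1-\lambda)\varepsilon\sum_ix_i(1-x_i)
 =(1-\lambda)\varepsilon\Bigl(1-\frac1q-\|x-\pi\|_2^2\Bigr)
 \geq\varepsilon\Bigl(1-\frac1q-\lambda-C^2\varepsilon^2\Bigr).
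\]
Choose $K$ so large that $\varepsilon<\delta$ and $C^2\varepsilon^2\leq\delta/2$.
Now \eqref{eq:constant} gives the claim, and $m$ can be arbitrarily large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\subsubsection{Upper bounds}

\begin{proof}
Each rate is nonincreasing in $n$, so we may take $n=|G|$. Since
$\kappa_q\leq2(1+D)$, we may also assume $n\geq q^2$ and ignore the cap at $1$.
Part (a) is Theorem~\ref{thm:cutwidth} with $\varepsilon=0$.

For (b) and (c), let $g$ be a nondecreasing function with the following property:
every subgraph of $G$ on $s\geq2$ vertices can be broken into components of order
at most $2s/3$ by deleting at most $g(s)$ edges. For treewidth at most $t$,
deleting the edges at a centroid bag gives $g(s)=D\min\{t+1,s\}$. In a proper
minor-closed class, the removal of $O(\sqrt s)$ vertices leaves components of
order at most $2s/3$ \citep{alon1990}, so we may take $g(s)=C\sqrt s$.

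Split $G$ recursively down to single vertices, and put $k:=n/q^2$. Let $E_0$ be
the set of edges used to split pieces of order greater than $k$. Pieces with
orders in $(s,3s/2]$ are pairwise disjoint, so there are at most $n/s$ of them.
Order the vertices so that every piece is an interval. In $G-E_0$, the boundary
of an initial segment uses only edges from the splits of a nested chain of pieces
of order at most $k$. Consequently
\[
 |E_0|\leq\sum_{j\geq0}\frac{n\,g\bigl(k(3/2)^{j+1}\bigr)}{k(3/2)^j},
 \qquad
 \cw(G-E_0)\leq\sum_{j\geq0}g\bigl(k(2/3)^j\bigr).
\]
In case (b) these sums are $O(q^2t)$ and $O(t\log(2+k/t))$. In case (c) they are
$O(q\sqrt n)$ and $O(\sqrt n/q)$. Theorem~\ref{thm:cutwidth} gives both rates.
\end{proof}

\subsubsection{Encoding quadratically many parts}

In this subsection all implied constants are absolute. For a graph $X$ and a real
number $a\geq0$, put
\[
 \iota_X(a):=\min_{S\subseteq V(X)}\Bigl(|\partial S|+\bigl||S|-a\bigr|\Bigr).
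\]

\begin{lemma}[Subcubic encoding]
\label{lem:encoding}
There are absolute constants $B$ and $c_0>0$ such that every $6$-bounded graph
$X$ has an associated $3$-bounded graph $\widehat X$ with the following
properties.
\begin{enumerate}
\item[(i)] $\widehat X$ has one block of $B$ vertices for each vertex of $X$. Its
edges lie within blocks or between blocks of adjacent vertices.
\item[(ii)] If $X$ is a square grid, then $\widehat X$ is planar.
\item[(iii)] For all $q\geq2$ and $0\leq a\leq|X|/q^2$, we have
$\kappa_q(\widehat X)\geq c_0\,q^2\iota_X(a)/|X|$.
\end{enumerate}
\end{lemma}

The construction gives different roles to different vertices, but an assignment
is free to ignore those roles. We first show that quotient statistics enforce any
roles that color refinement can recognize. Recall that color refinement starts
from a constant map $\tau_0$ and lets $\tau_{j+1}(v)$ consist of $\tau_j(v)$ and
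the multiset of values of $\tau_j$ on the neighbors of $v$.

\begin{lemma}[Refinement classes are rigid]
\label{lem:rigid}
For every $J$ there is a constant $C_J$ with the following property. Let $G$ be
$3$-bounded, let $\tau:=\tau_J$, and regard the range of $\tau$ as a state space.
Then every assignment $\tau'$ with values in that range satisfies
\[
 \#\{v:\tau'(v)\neq\tau(v)\}\leq C_J\|Z_G(\tau')-Z_G(\tau)\|_1.
\]
\end{lemma}

\begin{proof}
Write $\Delta$ for the norm on the right; within this proof, constants may depend
on $J$. For $j\leq J$, the map $\tau_j$ is a function of $\tau$. Let $\tau_j'$ be
the same function of $\tau'$. We show by induction that $\tau_j'=\tau_j$ at all
but $O(\Delta)$ vertices. The case $j=0$ is trivial.

Suppose the claim holds for some $j<J$, and fix a value $\rho$ of $\tau_j$. Let
$g$ and $g'$ be the indicators of $\{\tau_j=\rho\}$ and $\{\tau_j'=\rho\}$, and
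let $A$ be the adjacency matrix. The neighbor count $f:=Ag$ has the form
$\phi\circ\tau$, where $\phi$ takes values in $\{0,1,2,3\}$. Put
$f':=\phi\circ\tau'$. Both $\|f'\|_2^2$ and $\langle f',Ag'\rangle$ are linear
functionals of $Z_G(\tau')$ with bounded coefficients, and both functionals equal
$\|f\|_2^2$ at $Z_G(\tau)$. Hence
\[
 \|f'\|_2^2=\|f\|_2^2+O(\Delta),\qquad
 \langle f',Ag'\rangle=\|f\|_2^2+O(\Delta).
\]
By the induction hypothesis,
$\langle f',f\rangle=\langle f',Ag\rangle=\langle f',Ag'\rangle+O(\Delta)$.
Expanding the square gives $\|f'-f\|_2^2=O(\Delta)$. Both functions are integer
valued, so they differ at $O(\Delta)$ vertices.

The number of values $\rho$ is bounded in terms of $J$. The map $\tau_{j+1}$ is
determined by $\tau_j$ and the counts $f$, and $\tau_{j+1}'$ is determined in the
same way by $\tau_j'$ and the functions $f'$. This completes the induction.
\end{proof}

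\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
\emph{Construction.}
First form a graph $Y$. Replace each $x\in V(X)$ by a $4\times4$ grid with
vertices $(x;i,j)$, and add the \emph{diagonal} edge from $(x;1,3)$ to
$(x;2,4)$. Give $(x;i,j)$ the label $\{i,j\}$. Orient each edge $xx'$ of $X$ and
declare it horizontal or vertical. For every $i\in[4]$, join $(x;i,4)$ to
$(x';i,1)$ in the horizontal case, and $(x;4,i)$ to $(x';1,i)$ in the vertical
case. The graph $Y$ is $11$-bounded. If $X$ is a square grid, the natural choices
make $Y$ a larger grid with diagonals in some faces, which is planar.

Assign the ten labels distinct lengths from $\{11,\ldots,20\}$. Replace each
vertex of $Y$ by a tree, consisting of a path, its \emph{spine}, whose order is
the length of the label, and pendant vertices that raise every spine vertex to
degree three. Replace each edge of $Y$ by an edge between pendant vertices of the
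two trees, using each pendant vertex at most once. If $Y$ is a plane graph,
choose the pendant vertices in the cyclic order of the edges; this preserves
planarity. The result is $\widehat X$, and it satisfies (i) and (ii).

Each vertex $v$ inherits the label $I(v)\subseteq[4]$ of its tree. We will use
three properties.
\begin{itemize}
\item Each block is connected. For each $i\in[4]$, so is the subgraph induced by
the vertices of the block with $i\in I(v)$.
\item For each $i\in[4]$, the blocks of adjacent vertices of $X$ are joined by an
edge whose two labels contain $i$.
\item The only edges with disjoint labels are the diagonals. There is one in each
block, and its labels are $\{1,3\}$ and $\{2,4\}$.
\end{itemize}

Color refinement recovers the labels in a bounded number of rounds. Indeed, the
first round identifies the spine vertices as those of degree three. They induce
disjoint paths of order at most $20$, and boundedly many further rounds tell each
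of them the order of its path. Every other vertex has exactly one spine neighbor,
which lies in its own tree. Thus, for an absolute constant $J$, the label $I(v)$
is a function of $\tau(v):=\tau_J(v)$. Let $R$ be an absolute bound on the number
of values of $\tau$.

\emph{The target for $q\geq4R$.}
Put $s:=\lfloor\sqrt{q/R}\rfloor\geq2$. As states, use the pairs consisting of a
value $\rho$ of $\tau$ and a partial word $I(\rho)\to[s]$. There are at most
$Rs^2\leq q$ of them. By monotonicity, it suffices to bound the gap for this
state space. For a word $\omega\in[s]^4$, define
\[
 c_\omega(v):=\bigl(\tau(v),\omega|_{I(v)}\bigr).
\]
Since $s^4\leq q^2$, there is a probability vector $\pi$ on $[s]^4$ with
$\pi_\omega=a/|X|$ for all but one word. Let $c$ be any assignment, and put
\[
 Z^*:=\sum_\omega\pi_\omega Z_{\widehat X}(c_\omega),\qquad
 \Delta:=\|Z_{\widehat X}(c)-Z^*\|_1.
\]

\emph{Decoding.}
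Forgetting the partial words is nonexpansive and sends $Z^*$ to
$Z_{\widehat X}(\tau)$. By Lemma~\ref{lem:rigid}, the first component of $c(v)$
equals $\tau(v)$ for all but $O(\Delta)$ vertices. Call an edge
\emph{inconsistent} if the partial words that $c$ puts at its ends disagree at a
common position. The target $Z^*$ vanishes on such pairs of states, so at most
$\Delta$ edges are inconsistent. Call $x\in V(X)$ \emph{bad} if its block
contains a vertex with the wrong first component or an end of an inconsistent
edge, and \emph{good} otherwise. There are $O(\Delta)$ bad vertices.

By the first property, $c$ agrees with a unique $c_\omega$ on each good block.
Let $S_\omega$ be the set of good vertices of $X$ with word $\omega$. By the
second property, adjacent good vertices have the same word. Every edge leaving
$S_\omega$ therefore ends at a bad vertex, and
\begin{equation}
 \sum_\omega|\partial_XS_\omega|=O(\Delta).
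 \label{eq:boundaries}
\end{equation}

Let $N_\omega$ count the edges at whose ends $c$ puts the partial words
$\omega|_{\{1,3\}}$ and $\omega|_{\{2,4\}}$. The numbers $N_\omega$ are sums over
pairwise disjoint sets of coordinates of $Z_{\widehat X}(c)$. By the third
property, the corresponding sums for $Z^*$ equal $\pi_\omega|X|$. Hence
$\sum_\omega\bigl|N_\omega-\pi_\omega|X|\bigr|\leq\Delta$. Among the edges that
meet no bad block, $N_\omega$ counts exactly the diagonals of the blocks in
$S_\omega$. Only $O(\Delta)$ edges meet a bad block, so
\begin{equation}
 \sum_\omega\bigl||S_\omega|-\pi_\omega|X|\bigr|=O(\Delta).
 \label{eq:sizes}
\end{equation}
Adding \eqref{eq:boundaries} and \eqref{eq:sizes} gives
$(s^4-1)\iota_X(a)=O(\Delta)$. Since $s^4-1=\Omega(q^2)$ and
$|\widehat X|=B|X|$, this proves (iii) for $q\geq4R$.

\emph{The case $2\leq q<4R$.}
Use two states and the target $z_\pi$ with $\pi_1=a/|X|$. For an assignment $c$,
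put $\Delta:=|\widehat X|\,\|\widehat X/c-z_\pi\|_1$. By \eqref{eq:constant},
both $b(c)$ and $\bigl||c^{-1}(1)|-Ba\bigr|$ are at most $\Delta$. Blocks are
connected, so at most $\Delta$ of them contain both states. Let $S$ be the set of
vertices of $X$ whose blocks lie entirely in state $1$. Then
$|\partial_XS|\leq7\Delta$ and $\bigl||S|-a\bigr|\leq2\Delta$. Thus
$\iota_X(a)\leq9\Delta$, which proves (iii) because $q$ is bounded.
\end{proof}

\subsubsection{Lower bounds}

We need the following form of the known isoperimetric bound for binary trees
\citep{bharadwaj2009,chandran2012}, and include its short proof.

\begin{lemma}[Binary trees]
\label{lem:tree}
If $T$ is a complete binary tree and $a_\ell:=(4^\ell-1)/3$, then
$\iota_T(a_\ell)\geq\ell/2-1$.
\end{lemma}

\begin{proof}
The indicator of a set $S$ is a signed sum of indicators of full subtrees: one
below each edge of $\partial S$, and possibly $T$ itself. Each subtree has order
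$2^i-1$ for some $i$. So $a_\ell$ is a signed sum of at most
$2|\partial S|+2+\bigl||S|-a_\ell\bigr|$ powers of two. Add the positive terms
first, so that all partial sums are nonnegative. Each term flips one contiguous
block of binary digits, and hence creates at most one new run of ones. The
expansion of $a_\ell$ has $\ell$ runs, so $\ell\leq2\iota_T(a_\ell)+2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rates}]
\emph{Part (a).}
Suppose first that $K\geq2B$. Put $h:=\lfloor K/(2B)\rfloor$ and
$X:=\lceil n/h\rceil\,\Gamma_h$. Each component of $\widehat X$ has at most $K/2$
vertices and at most $K$ edges, so $\widehat X$ belongs to both classes. Take
$a:=\min\{h/4,|X|/q^2\}$. A set with $|S|\leq h/2$ has
$|\partial S|\geq\gamma|S|$, and any larger set has $|S|-a\geq a$. Hence
$\iota_X(a)\geq\gamma a$. Since $|X|\leq n+h$, Lemma~\ref{lem:encoding} gives
\[
 \kappa_q(\widehat X)=\Omega\bigl(\min\{1,q^2h/(n+h)\}\bigr)
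 =\Omega\bigl(\min\{1,q^2K/n\}\bigr).
\]

For $K<2B$, we use a matching with $m=\lceil n/2\rceil$ edges, as in
\citet[Remark~7]{leweber2026}. Choose $k:=\min\{2m,\binom{q+1}2-1\}$ unordered
pairs of states. Some mixture of assignments uses each chosen pair on $1/2$ an
edge in expectation, and puts the remaining mass on one further pair. A single
assignment has integer counts, so the gap is at least
$k/(2m)=\Omega(\min\{1,q^2/n\})$.

\emph{Part (b).}
Set $t_0:=2B$. If $n/(q^2t)$ is below a large absolute constant, the bound
follows from (a) for components of order at most $t$. Otherwise put
$h:=\lfloor t/(2B)\rfloor$. Let $T$ be the smallest complete binary tree with
$h|T|\geq n$, and let $X$ be the Cartesian product of $T$ and $\Gamma_h$. Then
$X$ is $6$-bounded and $|X|=\Theta(n)$. It has a tree decomposition with bags of
size at most $2h$, so $\widehat X$ has treewidth at most $t$.

Let $\ell$ be the largest integer with $4^\ell\leq|T|/q^2$. Given
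$S\subseteq V(X)$, let $S'$ be the union of those copies of $\Gamma_h$ in which
$S$ has a majority. Expansion gives $|S\triangle S'|\leq|\partial S|/\gamma$.
Moving one vertex changes the boundary by at most $6$ and the size by $1$, so
\[
 h\,\iota_T(a_\ell)\leq|\partial S'|+\bigl||S'|-ha_\ell\bigr|
 \leq\frac8\gamma\Bigl(|\partial S|+\bigl||S|-ha_\ell\bigr|\Bigr).
\]
By Lemma~\ref{lem:tree}, $\iota_X(ha_\ell)=\Omega(h\ell)$. We have
$ha_\ell\leq|X|/q^2$ and $\ell=\Omega(\log(2+n/(q^2t)))$, so
Lemma~\ref{lem:encoding} gives the claim.

\emph{Part (c).}
Let $X$ be the $L\times L$ grid with $L=\lceil\sqrt n\rceil$, and put
$a:=L^2/q^2\leq L^2/4$. Every set with $|S|\leq L^2/2$ satisfies
$|\partial S|\geq\min\{2\sqrt{|S|},L\}\geq\sqrt{|S|}$ \citep{bollobas1991}.
Distinguishing whether or not $\bigl||S|-a\bigr|\geq a/2$, we get
$\iota_X(a)\geq\frac12\min\{a,\sqrt a\}$. By Lemma~\ref{lem:encoding}, the planar
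graph $\widehat X$ has $\kappa_q(\widehat X)\geq\frac{c_0}2\min\{1,q/L\}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:trichotomy}}

\begin{proof}
A minor-closed class that omits a forest has bounded pathwidth \citep{rs1983}.
Order the vertices by their first appearance in a path decomposition of width
$k$. Every edge leaving an initial segment then meets one fixed bag, so the
cutwidth is at most $D(k+1)$. Theorem~\ref{thm:cutwidth} gives $O(1/n)$.
Conversely, an infinite minor-closed class contains the edgeless graph on $n$
vertices. Taking $\pi_1=1/(2n)$ in \eqref{eq:constant} shows that its gap is at
least $1/n$.

A minor-closed class that omits a planar graph has bounded treewidth
\citep{rs1986}, so Theorem~\ref{thm:rates}(b) gives $O(n^{-1}\log n)$. If the
class contains all forests, let $T$ be the smallest complete binary tree with
$|T|\geq n$, and let $\ell$ be the largest integer with $4^\ell\leq|T|$. Use
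\eqref{eq:constant} with $\pi_1=a_\ell/|T|$. Lemma~\ref{lem:tree} then gives
$\kappa_q(T)\geq\iota_T(a_\ell)/|T|=\Omega(n^{-1}\log n)$.

The last case is Theorem~\ref{thm:rates}(c).
\end{proof}

\end{document}
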